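# The #DNN-Verification Problem Revisited: Direct Proofs of Hardness and of the Randomized Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the inputs on which a Deep Neural Network violates a safety property tells us more than deciding whether one exists. Marzari, Corsi, Cicalese and Farinelli proved that this problem, *#DNN-Verification*, is #P-complete, and that their algorithm `CountingProVe` bounds the violation rate from below with probability at least $1-2^{-\beta t}$. In this paper, we give short, self-contained proofs of both theorems. Hardness follows from the definition of #P by one identity, without using any other #P-complete problem. The probabilistic bound follows from one sum over the leaves of a tree, without computing an expectation.

## 1 Introduction

Deep Neural Networks (DNNs) now control systems whose failures are costly, so it matters how much of their input space is unsafe. [Marzari et al., 2023] formalized this question as the *#DNN-Verification* problem. Their work rests on two theorems: exact counting is #P-complete, and a randomized splitting procedure gives a reliable lower bound. We reprove both.

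Their hardness proof checks that the three logical gadgets of [Katz et al., 2017] preserve the number of solutions of a 3-CNF formula. Leaner reductions for the decision problem appear in [Sälzer and Lange, 2021] and [Nguyen, 2027], and [Bournez et al., 2026] obtain hardness of counting at width three. To yield #P-hardness, all these reductions need the #P-completeness of another problem, typically #3-SAT [Valiant, 1979]. The full argument therefore encodes a computation as a table, the table as a 3-CNF formula, and the formula as a network, checking at each stage that the count is unchanged.

The formula is unnecessary, since the table is already a layered ReLU network. The ingredients of this observation are known. The table is that of [Cook, 1971], and [Gilpin, 2019] uses ReLUs to match local patterns in cellular automata. Time-bounded machines are simulated by networks in [Kratsios et al., 2025], and unrolling a verifier is suggested as a route to NP-hardness in [Bournez et al., 2026, Remark 4.3].

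The original proof of the lower bound follows [Gomes et al., 2007]. It introduces an indicator for each violation point, computes a mean by conditioning, and applies Markov's inequality. The shortest earlier version we know also computes the mean and then applies that inequality [Gogate et al., 2007]. The unbiasedness of such estimators goes back at least to [Knuth, 1975]. We instead add up the probabilities of the wrong outcomes, a device borrowed from source coding [Barron, 1985; Cover and Thomas, 2006, Sec. 5.10].

Our contributions are the following:

- We prove #P-completeness directly from the definition of the class (Sec. 3).
- We prove the guarantee of `CountingProVe` by a single sum, which also covers a number of splits that depends on the random choices (Sec. 4).
- We adapt the hardness proof to every discretization and to continuous inputs (Appendix).

## 2 Preliminaries

A DNN $\mathcal N$ alternates affine maps with rational coefficients and the activation $\mathrm{ReLU}(y)=\max(0,y)$, applied coordinatewise. A safety property consists of a precondition $\mathcal P$ on the input and a postcondition $\mathcal Q$ describing the unsafe outputs. Both can be evaluated in polynomial time, as is the case for Boolean combinations of linear inequalities.

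### 2.1 The #DNN-Verification Problem

As in [Marzari et al., 2023], the input space is discrete. Each coordinate ranges over a finite grid $\{u,u+\varepsilon,\dots,v\}$, whose rational parameters are part of the instance. We write

$$X=\{x\mid \mathcal P(x)\},\qquad \Gamma=\{x\in X\mid \mathcal Q(\mathcal N(x))\}.$$

**Definition 1** (*#DNN-Verification*).

**Input:** a triple $\mathcal R=\langle\mathcal N,\mathcal P,\mathcal Q\rangle$.

**Output:** $|\Gamma|$.

**Definition 2** (*Violation Rate*). For nonempty $X$, the violation rate is $VR^*=|\Gamma|/|X|$.

### 2.2 The Class #P

A function $f$ is in #P if there are a polynomial $p$ and a deterministic, polynomial-time, one-tape machine $M$ such that $f(w)$ is the number of $x\in\{0,1\}^{p(|w|)}$ for which $M$ accepts $(w,x)$.

We use the usual conventions. The machine starts and halts on an end marker in cell $1$, never moves to its left, and stays unchanged once halted. We record its state inside the scanned cell. A configuration is then a word over a fixed alphabet $\Sigma$, and the next symbol of a cell is a fixed function $\delta:\Sigma^3\to\Sigma$ of the symbols in that cell and its two neighbors. Acceptance means that cell $1$ ends up holding a particular symbol $\mathsf{acc}$.

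## 3 Hardness of the Exact Count

The idea is to let each layer of the network perform one step of the machine.

**Theorem 1** ([Marzari et al., 2023, Theorem 1]). *#DNN-Verification is #P-complete.*

*Proof.* **Hardness.** Let $f\in\#\mathrm P$ be given by $p$ and $M$. Fix $w$ and put $n=p(|w|)$. Let $T$, polynomial in $|w|$, exceed both the length of the initial tape contents and the running time. Cells $0$ and $T+1$ then stay blank.

For $x\in\{0,1\}^n$, let $z^\tau_{i,a}$ be $1$ if cell $i$ holds $a$ after $\tau$ steps on $(w,x)$, and $0$ otherwise. Each entry of $z^0$ is a constant, some $x_j$, or some $1-x_j$, so $z^0$ is affine in $x$. For $1\le i\le T$,

$$z^{\tau+1}_{i,d}=\sum_{(a,b,c)\,:\,\delta(a,b,c)=d}\mathrm{ReLU}\big(z^\tau_{i-1,a}+z^\tau_{i,b}+z^\tau_{i+1,c}-2\big),\tag{1}$$

because the ReLU equals $1$ if the three cells hold $(a,b,c)$, and $0$ otherwise.

Read (1) as the definition of a network $\mathcal N$ with input $x$ and output $z^T_{1,\mathsf{acc}}$, absorbing each sum into the next affine map. It has $T$ hidden layers of $T|\Sigma|^3$ neurons and can be written down in polynomial time. Take $X=\{0,1\}^n$, and let $\mathcal Q(y)$ be $y>0$. Then $\Gamma$ is the set of accepted $x$, so $|\Gamma|=f(w)$.

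**Membership.** The grid indices of $x$ give it a unique encoding of fixed polynomial length. We test $x\in\Gamma$ by an exact forward pass. If $D$ is the product of all denominators in $\mathcal N$ and $x$, the values in layer $k$ are integer multiples of $D^{-(k+1)}$, and each layer adds only polynomially many bits to these integers. The test therefore takes polynomial time. ∎

The reduction has no auxiliary input variables, so there is no bijection to check: the violation points are the witnesses themselves.

A reader who grants the polynomial-time translation of machines into Boolean circuits [Arora and Barak, 2009, Ch. 6] can shorten the hardness proof further. Write the circuit for $x\mapsto M(w,x)$ with NOR gates. On bits we have $\mathrm{NOR}(a,b)=\mathrm{ReLU}(1-a-b)$, and $\mathrm{ReLU}(a)=a$ carries a wire across a layer. The circuit is thus already the required network.

## 4 CountingProVe and the Approximate Count

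We recall the algorithm of [Marzari et al., 2023], keeping only what its correctness depends on.

> **Algorithm 1** `CountingProVe`
>
> **Input:** $\mathcal R$, a number of iterations $t$, and a tolerance $\beta>0$.
>
> Repeat the following $t$ times.
>
> 1. Set $\ell\leftarrow X$ and $s\leftarrow0$.
> 2. While the exact count on $\ell$ times out, split $\ell$ into two disjoint parts, replace $\ell$ by one of them using a fresh fair coin, and increase $s$ by one.
> 3. Record the value $2^{s-\beta}\,|\Gamma\cap\ell|/|X|$.
>
> **Output:** the minimum $VR$ of $1$ and the recorded values.

The original writes the recorded value as $2^{s-\beta}\frac{|\Gamma\cap\ell|}{|\ell|}\prod_{i=1}^s\alpha_i$, where $\alpha_i$ is the fraction of points kept by split $i$. This is the same number, since the product equals $|\ell|/|X|$.

The original splits at the median of sampled violation points. We allow any splitting and stopping rules. They may depend on the past and on auxiliary randomness independent of the coins, such as that used for sampling.

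We only assume that the loop stops when at most one point is left. Each split keeps at most half of the points with probability at least $1/2$, so the algorithm halts with probability one.

### 4.1 A Direct Proof of the Lower Bound

The intuition is that a leaf can cause an overestimate only if its probability is small compared with its share of the violation points, and these shares add up to at most one.

**Theorem 2** ([Marzari et al., 2023, Theorem 2]). *The output of* `CountingProVe` *satisfies $VR\le VR^*$ with probability at least $1-2^{-\beta t}$.*

*Proof.* If $\Gamma$ is empty, the output is $0$. Otherwise, consider one iteration, and fix the earlier iterations and all the auxiliary randomness. The coins now select a path in a fixed binary tree. Its leaves are disjoint subsets of $X$, and a leaf $\ell$ of depth $s(\ell)$ is reached with probability $2^{-s(\ell)}$.

Call $\ell$ *bad* if its recorded value exceeds $|\Gamma|/|X|$, that is, if $2^{-s(\ell)}<2^{-\beta}|\Gamma\cap\ell|/|\Gamma|$. The probability of reaching a bad leaf is

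$$\sum_{\ell\text{ bad}}2^{-s(\ell)}\;\le\;2^{-\beta}\sum_{\ell\text{ bad}}\frac{|\Gamma\cap\ell|}{|\Gamma|}\;\le\;2^{-\beta}.\tag{2}$$

This holds whatever happened in earlier iterations. Since $VR>VR^*$ requires all $t$ iterations to reach a bad leaf, it has probability at most $2^{-\beta t}$. ∎

Inequality (2) holds unchanged when cardinality is replaced by volume.

The argument also avoids a delicate step of the original proof, which conditions on the splits and then gives each point survival probability $2^{-s}$. That step fails when the depth depends on the coins, even if one conditions only on $s$. For example, split $\{a,b,c\}$ into $\{a\}$ and $\{b,c\}$, and split only the second part again. Given $s=1$, the point $a$ survives with probability $1$. In (2), each leaf carries its own depth, so the issue does not arise.

### 4.2 A Confidence Interval for the VR

Let $L$ be the output on $\langle\mathcal N,\mathcal P,\mathcal Q\rangle$, and let $1-U$ be the output on $\langle\mathcal N,\mathcal P,\neg\mathcal Q\rangle$.

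**Corollary 3.** *Each of the bounds $L\le VR^*$ and $VR^*\le U$ holds with probability at least $1-2^{-\beta t}$. They hold together with probability at least $1-2^{1-\beta t}$.*

*Proof.* The second instance has violation rate $1-VR^*$. Apply Theorem 2 to both instances, and add the failure probabilities for the joint statement. ∎

This recovers Theorem 3 of [Marzari et al., 2023]. The confidence $1-2^{-\beta t}$ in their Lemma 4 should be read as applying to each endpoint separately, since the joint version fails for general stopping rules. To see this, take one safe and one unsafe point, exactly one split, $t=1$ and $\beta=1/2$. Each of two independent runs errs with probability $1/2$, so the interval misses $VR^*$ with probability $3/4>2^{-1/2}$.

## 5 Discussion

In this paper, we reduced the two basic theorems on #DNN-Verification to identity (1) and inequality (2). Neither proof invokes an earlier theorem about counting or estimation.

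For hardness, the saving is the whole passage through 3-CNF formulas, including the #P-completeness of #3-SAT. Our networks have polynomial depth and width, which is all that Theorem 1 requires. Refinements to constant depth or width are still best obtained from the reductions cited in the introduction. For the lower bound, the saving over the mean-and-Markov argument is smaller, but it removes the step at which an adaptive number of splits needs care.

## Appendix: Other Input Spaces

Like the original proof, our proof of Theorem 1 uses Boolean inputs. The following extension is not needed for that theorem. It shows that hardness does not depend on this choice.

**Proposition 4.**

*(i) For every fixed grid $G=\{u,u+\varepsilon,\dots,v\}$ with $u<v$, #DNN-Verification is #P-hard on instances with $X=G^n$.*

*(ii) Computing the volume of $\{x\in[0,1]^n\mid\mathcal N(x)>0\}$ is #P-hard.*

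*Proof.* We modify the network of Theorem 1. Let $i_j$ be the cell that initially holds the $j$-th witness bit.

(i) Set

$$z^0_{i_j,0}=\mathrm{ReLU}\Big(1-\frac{x_j-u}{\varepsilon}\Big),\qquad z^0_{i_j,1}=\mathrm{ReLU}\Big(1-\frac{v-x_j}{\varepsilon}\Big).$$

On $G$, these are the indicators of $x_j=u$ and $x_j=v$. Hence exactly $f(w)$ points of $\{u,v\}^n$ are violations.

At any other point of $G^n$, every vector $(z^0_{i,a})_{a\in\Sigma}$ is a standard basis vector or zero, and at least one is zero. By (1), a cell receives a standard basis vector if its three predecessors all have one, and zero otherwise. Zero vectors thus persist and spread left by one cell per layer. They reach cell $1$ by layer $T$, so the output is $0$. Therefore $|\Gamma|=f(w)$.

(ii) Set $z^0_{i_j,0}=\mathrm{ReLU}(1-2x_j)$ and $z^0_{i_j,1}=\mathrm{ReLU}(2x_j-1)$. Replace each summand of (1) by $\min(z^\tau_{i-1,a},z^\tau_{i,b},z^\tau_{i+1,c})$. This takes two layers per step, since for $q,r\ge0$ we have $\min(q,r)=\mathrm{ReLU}(q)-\mathrm{ReLU}(q-r)$ and $q=\mathrm{ReLU}(q)$.

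Suppose no $x_j$ equals $1/2$, and let $\bar x$ be the nearest Boolean vector. By induction on $\tau$, the value $z^\tau_{i,a}$ is nonnegative, and it is positive exactly when cell $i$ holds $a$ after $\tau$ steps on $(w,\bar x)$. Up to a null set, the violation region is therefore a union of $f(w)$ disjoint cubes of side $1/2$. Its volume is $f(w)/2^n$. ∎
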